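# Fairness by Exchange: The Price of Lipschitz Fairness under Externalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz fairness with coefficient $\gamma$ requires the expected utilities of two agents to differ by at most their distance divided by $\gamma$. En, Faenza, Lodi and Muñoz bounded its welfare cost in a fluid relaxation where each agent's utility depends only on its own facility. We bound this cost for indivisible allocation with externalities. We assume that the distance between two types bounds the total change in utilities when one replaces the other, and that agents who are compared can trade places without affecting feasibility.

For fixed $\gamma<1/2$ and exactly computable utilities, a polynomial-time algorithm turns any allocation into an exactly fair lottery over its permutations. Every outcome keeps a $1-2\gamma$ fraction of the welfare, which is optimal. The expected fraction is at least $1-\gamma/2-O(\gamma^2)$, which is optimal up to the second-order term. Any online algorithm can be made fair within each batch at the same loss, under adversarial arrivals, provided that later arrivals do not affect earlier agents. Without this proviso, fair policies with the same expected loss exist for every known finite arrival distribution, while no constant guarantee is possible against an adversary. For all $\gamma\ge1/4$, we keep an expected fraction $3/(16\gamma)$ if rejecting everyone is feasible.

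## 1 Introduction

An algorithm that maximizes total welfare can treat two nearly identical people very differently. Individual fairness (Dwork et al., 2012) limits such differences through a Lipschitz condition. En et al. (2026) impose this condition on expected utilities in online resource allocation. They ask whether its cost in welfare is always bounded, and whether good fair allocations can be found efficiently. Their answers concern a linear model, and their bound on the cost compares two fluid relaxations, in which capacities hold only in expectation.

Several applications that motivate the question lie outside that model. Refugees placed in the same town compete for jobs (Gölz and Procaccia, 2019). A patient in a kidney exchange receives a transplant only if the rest of the cycle succeeds. In a queue, each customer delays those behind. In these settings one agent's utility cannot be adjusted in isolation, so repairing one unfair pair can create others. Even the unconstrained problem is often NP-hard, and the planner may have only a heuristic. This leads to the following questions:

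> *Is the price of Lipschitz fairness bounded when agents affect one another and constraints must hold in every outcome? Can an existing algorithm be made fair without redesigning it?*

We answer both positively under two assumptions. First, the distance between two types bounds the total change in everyone's utility when one type replaces the other. Without externalities, this is the $\ell_\infty$ assumption of En et al. Second, agents who are compared can trade places without affecting feasibility. Our algorithm keeps the positions chosen by a given allocation and randomizes only who occupies them. It therefore uses the same resources and serves the same number of agents.

### Main Contributions

**1. The Price of Fairness under Externalities.** Our main result requires no linearity, submodularity, large capacities or optimization oracle.

**Theorem** (Informal version of Theorem 1). *Fix $\gamma<1/2$. Under the two assumptions, and given exact utility evaluations, any allocation can be turned in polynomial time into a $\gamma$-fair lottery. Every outcome keeps a $1-2\gamma$ fraction of the welfare, and the expected fraction is at least $1-\gamma/(2-4\gamma)$.*

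Approximation algorithms for such problems thus become exactly fair at a constant loss. For larger $\gamma$, the expected fraction is $\Omega(1/\gamma)$ if rejecting everyone is feasible (Corollary 1). In the linear model, this recovers the bound of En et al. and removes its dependence on the largest resource consumption (Corollary 2).

**2. A Reduction for Online Algorithms.** As in En et al., online fairness compares agents in the same batch.

**Theorem** (Informal version of Theorems 2 and 3). *In the same setting, suppose that later arrivals do not affect earlier agents. Then any online algorithm can be made $\gamma$-fair efficiently, with both guarantees holding on every arrival sequence. If later arrivals do affect earlier agents, a fair policy with the same expected guarantee exists for every known finite arrival distribution.*

**3. Limits.** The factor $1-2\gamma$ is exact, the expected guarantee is exact up to $O(\gamma^2)$, and the order $1/\gamma$ is necessary. No constant guarantee is possible if the distance bounds only the effect on each agent separately. The same is true if adversarial arrivals can affect earlier agents (Theorem 4).

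### Technical Overview

**Reducing to one-sided fairness.** Split the agents into a set $H$ and its complement, and consider only complaints of agents in $H$ about agents outside $H$. Suppose that for every split there is a lottery without such complaints. A flow decomposition shows that some mixture of these lotteries is fully fair.

**Paying for externalities.** For a fixed split, we let a complaining agent trade places with the agent it complains about. This moves more than $d/\gamma$ utility into $H$, where $d$ is their distance, and has side effects of total size at most $2d$. All transfers go in the same direction, so they never undo one another. A weighted welfare function then shows that the total loss is at most a $2\gamma$ fraction, however many exchanges are made.

**Reaching exact fairness quickly.** We make each exchange only with the probability needed to remove a violation in expectation. The remaining violation then decreases geometrically. An initial round of disjoint exchanges gives the sharper bound on expected welfare.

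### Related Work

The closest work is En et al. (2026), whose water-filling argument also compares an agent with the allocation of a similar agent. They further prove an $O(\sqrt T)$ regret bound against the *fair* optimum for i.i.d. arrivals in the linear model. Our online guarantees compare with an arbitrary *unfair* algorithm and do not subsume that result.

Kim et al. (2020) study related utility-based relaxations of individual fairness. Chawla and Jagadeesan (2022) and Chawla et al. (2022) obtain constant welfare guarantees in ad auctions, under constraints on allocation probabilities. Dwork et al. (2020) allow an individual's outcome to depend on a cohort, and compare cohorts related by swaps. Their concern is whether fairness survives later stages of a pipeline. Gupta and Kamble (2021) study fairness between different periods, which we do not impose. We know of no earlier constant bound on the price of Lipschitz fairness with general externalities.

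Petersen et al. (2021) post-process predictions to make them individually fair, starting from a projection onto the Lipschitz constraints. We also use a projection, but must realize it through feasible allocations. Høgsgaard et al. (2023) and Hartman et al. (2024) give black-box reductions for other fairness goals. Our flow argument is the standard one behind Kantorovich–Rubinstein duality, which Dwork et al. (2012) also use. We run the ellipsoid method on a dual known to be infeasible, following Papadimitriou and Roughgarden (2008).

### Organization

Section 2 gives the model and examples. Section 3 proves the offline theorem, and Section 4 proves the online theorems. Section 5 treats larger $\gamma$ and the impossibility results. Deferred proofs appear in the appendices.

## 2 Preliminaries

**Input.** There are $n$ agents, and agent $i$ has a type $u_i\in U$. The distance $d:U\times U\to[0,\infty]$ is symmetric, vanishes on the diagonal and satisfies the triangle inequality. We write $d_{ij}=d(u_i,u_j)$. Agents arrive in $T$ batches, and the offline problem has a single batch.

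**Allocations.** A feasible *base allocation* $o_0$ gives each agent its own *position*. A position may be a seat at a facility, a place in a queue, a vertex of an exchange cycle, or the status of being unserved. Let $P$ be the set of these $n$ positions.

A *configuration* $z\in U^P$ places in each position a type at finite distance from that of its base occupant. The occupant of position $p$ has utility $w_p(z)\ge0$, which may depend on the entire configuration. For an allocation $o$, let $a_i(o)$ be the utility of agent $i$. Write $W_X(o)=\sum_{i\in X}a_i(o)$, and let $W(o)$ be the total welfare.

**Constraints.** Every realized allocation must be feasible. A lottery is *$\gamma$-fair* if all agents $i,j$ in a common batch satisfy

$$\gamma\,\big(\mathbb E[a_j]-\mathbb E[a_i]\big)\le d_{ij}. \tag{1}$$

**Assumptions and Notation.** Unless stated otherwise, we assume the following.

1. **Bounded influence.** If $z$ and $z'$ differ only at position $p$, then $\|w(z)-w(z')\|_1\le d(z_p,z'_p)$.
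2. **Feasible exchanges.** Exchanging the positions of two agents who are in the same batch and at finite distance preserves feasibility.

Theorem 2 also uses a third assumption.

3. **No backward externalities.** The utilities of batch $t$ are determined by the positions and occupants of batches $1,\dots,t$.

Running times count exact utility evaluations as oracle calls. We let $L$ bound the encoding lengths of $\gamma$, the finite distances and the utility values. For $0<\gamma<1/2$, set

$$\kappa=\frac{2\gamma}{1-2\gamma},\qquad \beta=(1+\kappa)\frac{\gamma}{2}=\frac{\gamma}{2-4\gamma}.$$

**Discussion.** Assumption 1 does not require externalities to be small. An agent may have a large effect on others, as long as similar agents have similar effects. Assumption 2 allows any feasibility constraint that does not distinguish between agents who are compared. Corollary 2 handles comparisons between agents with different resource needs.

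### 2.1 Examples

**Example 2.1. The linear model.** In En et al. (2026), type $u$ has a value vector $w_u\in[0,1]^V$ over facilities and a consumption matrix $b_u$. They assume $d(u,u')\ge\|w_u-w_{u'}\|_\infty$, which gives Assumption 1. Assumption 2 holds among agents with the same matrix $b_u$, and Assumption 3 is immediate.

**Example 2.2. Competition for jobs.** Each refugee takes one seat at a locality $v$ and independently qualifies for work with probability $q_{uv}$. The locality has $k_v$ jobs, which go to the first $k_v$ qualified refugees in a priority order on seats. The welfare is that of the capped retroactive-correction model of Gölz and Procaccia (2019).

Changing whether one refugee qualifies changes the employment of at most two people. By coupling, Assumption 1 holds with $d(u,u')=2\|q_u-q_{u'}\|_\infty$, whether the order is fixed or random. Assumption 3 holds if earlier batches have priority.

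**Example 2.3. Kidney exchange with failures.** A transplant from a pair of type $u$ to a pair of type $u'$ succeeds independently with probability $q(u,u')$, which is zero if they are incompatible. Cycles have length at most $k$ and execute only if all their transplants succeed (Dickerson et al., 2019). A patient's utility is the probability that their cycle executes.

Replacing one type changes two factors in a product shared by at most $k$ patients. Thus Assumptions 1 and 2 hold with

$$d(u,u')=2k\,\sup_x\max\{|q(u,x)-q(u',x)|,\ |q(x,u)-q(x,u')|\}.$$

## 3 Bounding the Price of Fairness under Externalities

**Theorem 1.** *Let $0<\gamma<1/2$, and suppose Assumptions 1 and 2 hold. Given any base allocation $o_0$, one can compute a $\gamma$-fair lottery over feasible permutations of $o_0$ such that:*

- *every outcome $o$ in its support satisfies $(1-2\gamma)W(o_0)\le W(o)\le W(o_0)/(1-2\gamma)$;*
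- *$|\mathbb E[W(o)]-W(o_0)|\le\beta W(o_0)$.*

*The running time is polynomial in $n$, $L$ and $1/(1-2\gamma)$.*

The bounds are two-sided, so the theorem also applies when the $a_i$ are costs, such as delays.

We prove it in a form that also serves the online results. For a vector $g$, let $\tau_{ij}g=g+(g_j-g_i)(e_i-e_j)$ be $g$ with coordinates $i$ and $j$ transposed.

**Definition 1** (Exchange system). An *exchange system* has a finite set of agents with distances $d_{ij}$ as above, a subset $A$ of *active* agents, and a set of outcomes with utility vectors $a(o)\ge0$. Let $E$ be the set of ordered pairs of distinct active agents at finite distance. For every outcome $o$ and every $(i,j)\in E$, we are given an outcome $o^{ij}$ with

$$\|a(o^{ij})-\tau_{ij}a(o)\|_1\le 2d_{ij}. \tag{2}$$

In our model, $o^{ij}$ exchanges the positions of $i$ and $j$. This changes the configuration in two positions, so (2) follows by applying Assumption 1 twice.

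A *schedule* $s$ is a sequence of pairs from $E$. Applying its exchanges to $o_0$ gives an outcome $o_s$. Its *cost* $c(s)$ is the sum of $2d_{ij}$ over its pairs. For a lottery $\mu$ over schedules, let $c(\mu)$ be the expected cost and $a(\mu)\in\mathbb R^A$ the expected utilities of the active agents.

Define the *violation* $\nu_{ij}(g)=g_j-g_i-d_{ij}/\gamma$. For $H\subseteq A$, let

$$E_H=\{(i,j)\in E: i\in H,\ j\notin H\},\qquad Q_H=\{g\in\mathbb R^A:\nu_{ij}(g)\le0\ \text{ for all }(i,j)\in E_H\}.$$

Thus $Q_H$ consists of the vectors that are fair in one direction across the split. The first lemma links these sets to full fairness. View $f\in\mathbb R^E_+$ as a flow, and let $H(f)$ be the set of agents whose outflow exceeds their inflow.

**Lemma 1.** *For every $f\in\mathbb R_+^E$ and $g\in Q_{H(f)}$, we have $\sum_{(i,j)\in E}f_{ij}\nu_{ij}(g)\le0$.*

Next we identify the schedules whose side effects are small compared with the utility they transfer.

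**Definition 2** (Safe schedule). A schedule $s$ is *$H$-safe* if there is a vector $m$, nonnegative on $H$, nonpositive elsewhere and summing to zero, such that

$$\|a(o_s)-a(o_0)-m\|_1\le2\gamma\sum_{i\in H}m_i.$$

**Lemma 2.** *Let $\bar A$ be the set of inactive agents. Every $H$-safe schedule $s$ satisfies*

$$W_A(o_s)+(1-2\gamma)W_{\bar A}(o_s)\ge(1-2\gamma)W(o_0)\quad\text{and}\quad(1-2\gamma)W(o_s)\le W(o_0).$$

*For any schedule $s$ and any $\alpha\in[0,1]$, the values of $W_A+\alpha W_{\bar A}$ at $o_s$ and $o_0$ differ by at most $c(s)$.*

Algorithm 1 builds a lottery over $H$-safe schedules whose mean lies in $Q_H$. It maintains a pool $\mathcal S$ of schedules and solves the following linear program over lotteries $\mu$ on $\mathcal S$ and vectors $y\in\mathbb R^A_+$:

$$\begin{aligned}\min\quad&\sum_{k\in A}y_k\\ \text{s.t.}\quad&y_i+y_j\ge\nu_{ij}(a(\mu))\qquad\forall (i,j)\in E_H,\\&c(\mu)+\kappa\sum_{k\in A}y_k\le\beta W_A(o_0).\end{aligned}\tag{3}$$

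The objective measures the remaining unfairness. The last constraint reserves enough cost to remove it.

**Algorithm 1: One-sided exchange.** *Input:* an exchange system, an outcome $o_0$ and a set $H\subseteq A$.

1. **Projection.** Let $a^0$ be $a(o_0)$ restricted to $A$. Compute its Euclidean projection $g$ onto $Q_H$, together with multipliers $\phi\ge0$ such that $g=a^0+\sum_{(i,j)\in E_H}\phi_{ij}(e_i-e_j)$ and $\phi_{ij}\nu_{ij}(g)=0$.
2. **Matching.** Set $\lambda_{ij}=\phi_{ij}/(a^0_j-a^0_i)$ where $\phi_{ij}>0$, and $\lambda_{ij}=0$ elsewhere. Decompose $\lambda$ into a lottery over matchings. Let $\mathcal S$ consist of these matchings, each listed as a schedule.
3. **Repair.** Compute an optimal vertex $(\mu,y)$ of (3). If its value is zero, return $\mu^H:=\mu$. Otherwise choose $(i,j)\in E_H$ maximizing $\nu_{ij}(a(\mu))$. For each $s$ with $\mu_s>0$ and $\nu_{ij}(a(o_s))>0$, add to $\mathcal S$ the schedule $s$ followed by $(i,j)$. Repeat this step.

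Ties are broken deterministically. The next two lemmas analyze the algorithm. Lemmas 1–4 are proved in Appendix A.

**Lemma 3.** *Steps 1 and 2 are well defined and take polynomial time. The resulting schedules are $H$-safe, and (3) has a feasible solution of value at most $\gamma W_A(o_0)/2$.*

**Lemma 4.** *Step 3 adds only $H$-safe schedules and terminates in time polynomial in $|A|$, $L$ and $1/(1-2\gamma)$. Its output satisfies $a(\mu^H)\in Q_H$ and $c(\mu^H)\le\beta W_A(o_0)$.*

We now mix the one-sided lotteries.

**Proposition 1.** *Let $0<\gamma<1/2$. In any exchange system, one can compute a lottery $\mu$ over schedules such that:*

- *$\nu_{ij}(a(\mu))\le0$ for all $(i,j)\in E$;*
- *every schedule in its support is $H$-safe for some $H\subseteq A$;*
- *$c(\mu)\le\beta W_A(o_0)$.*

*The computation evaluates only the utilities of active agents. Its running time is polynomial in $|A|$, $L$ and $1/(1-2\gamma)$.*

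*Proof.* If $E=\emptyset$, take the empty schedule. Otherwise, consider the following system in $f\in\mathbb R^E$:

$$f\ge0,\qquad\sum_{(i,j)\in E}f_{ij}\,\nu_{ij}(a(\mu^H))\ge1\quad\forall H\subseteq A. \tag{4}$$

By Lemmas 1 and 4, every $f\ge0$ violates the constraint indexed by $H(f)$, and Algorithm 1 computes that constraint in polynomial time. So (4) is infeasible and has a polynomial-time separation oracle.

Given a separation oracle for a polyhedron whose inequalities have polynomial encoding length, the ellipsoid method decides emptiness in polynomial time (Grötschel et al., 1988, Chapter 6). Let $\mathcal H$ be the polynomially many sets used in this run. Their constraints, together with $f\ge0$, are already infeasible, because the same run is valid for that smaller system.

Consider the convex hull of the vectors $(\nu_{ij}(a(\mu^H)))_{(i,j)\in E}$ for $H\in\mathcal H$. If it missed the nonpositive orthant, strict separation would give $f\ge0$ with a positive inner product with each of them. A multiple of $f$ would then solve the smaller system, a contradiction. Hence some mixture $\mu$ of these lotteries has no positive violation, and a linear program finds it. The other two properties are preserved under mixing. ∎

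*Proof of Theorem 1.* Apply Proposition 1 with all agents active. The lottery is $\gamma$-fair, and its outcomes are feasible by Assumption 2. Lemma 2 gives both welfare statements. ∎

## 4 Making Online Algorithms Fair

A *base algorithm* gives positions to each batch as a function of the arrivals so far and its own random bits. We require our assumptions to hold for every allocation it can produce.

**Algorithm 2: Online fair exchange.** In each period $t$:

1. Pass the new batch to the base algorithm and obtain its positions. The base algorithm is never told about our exchanges.
2. Apply Proposition 1 with this batch active, keeping earlier agents in their realized positions.
3. Draw a schedule from the resulting lottery and place the batch accordingly.

An exchange may harm agents who have not yet arrived. The analysis counts them as inactive agents, whose utilities the algorithm never needs to evaluate.

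**Theorem 2.** *Let $0<\gamma<1/2$, and suppose Assumptions 1–3 hold. For any base algorithm, Algorithm 2 is always feasible and has the following properties.*

- *The lottery of each batch is $\gamma$-fair, conditional on the entire past.*
- *In every run, its welfare is at least $1-2\gamma$ times that of the base algorithm.*
- *On every fixed arrival sequence, its expected welfare is at least $1-\beta$ times that of the base algorithm.*

*The additional time per period is polynomial in the batch size, $L$ and $1/(1-2\gamma)$.*

*Proof.* Fix the arrival sequence and the random bits of the base algorithm. This fixes all positions. Let $o_t$ be the allocation in which batches $1,\dots,t$ are placed as in Algorithm 2 and later batches keep their base positions. By Assumption 2, each $o_t$ is feasible.

In period $t$, consider the exchange system on the agents of batches $t,\dots,T$, with batch $t$ active and initial outcome $o_{t-1}$. By Assumption 3, the active utilities can be evaluated in period $t$ and do not change afterward. Proposition 1 therefore gives fairness and the running time.

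Let $W_t$ be the welfare of batch $t$, and let $W_{>t}$ be that of all later batches. With $\alpha=1-2\gamma$, Lemma 2 gives

$$W_t(o_t)+\alpha W_{>t}(o_t)\ge\alpha W_{>t-1}(o_{t-1}). \tag{5}$$

Summing over $t$ yields $\sum_tW_t(o_t)\ge\alpha W(o_0)$. By Assumption 3, the left side equals $W(o_T)$.

For the expected guarantee, we may assume $\beta\le1$. The expected cost in period $t$ is at most $\beta W_t(o_{t-1})$. By the last part of Lemma 2, inequality (5) then holds with $\alpha=1-\beta$ in expectation conditional on $o_{t-1}$. Taking expectations and summing completes the proof. ∎

Without Assumption 3, an agent's utility is undetermined when it is placed. If the arrival distribution is known, we can impose fairness on expected final utilities. The distribution may be correlated and nonstationary.

**Theorem 3.** *Let $0<\gamma<1/2$, and suppose Assumptions 1 and 2 hold. Let the arrival sequence have a known distribution with finite support. For any base algorithm, there is a feasible randomized online policy with at least $\max\{1-2\gamma,1-\beta\}$ times its expected welfare. The final utilities of each batch under this policy satisfy (1), conditional on the arrivals up to and including that batch.*

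*Proof.* Fix the random bits of the base algorithm. Call a nonempty arrival history $h$ of positive probability a *node*. We define one exchange system for the whole tree of nodes.

Its agents are the pairs $(h,i)$ with $i$ in the last batch of $h$, and all are active. The distance between $(h,i)$ and $(h,j)$ is $\Pr(h)\,d_{ij}$. Agents at different nodes are at infinite distance. An outcome specifies at every node a permutation of the last batch, generated by exchanges at finite distance. Each outcome is thus a feasible deterministic online policy. Set

$$a_{(h,i)}(o)=\sum_{\omega\text{ extends }h}\Pr(\omega)\cdot(\text{final utility of }i\text{ on }\omega\text{ under }o),$$

where $\omega$ ranges over complete arrival sequences. Then $W(o)$ is the expected welfare of the policy $o$.

An exchange of $i$ and $j$ at $h$ affects only sequences that extend $h$. On each of them, it transposes the two utilities up to a total error of $2d_{ij}$. Weighting by $\Pr(\omega)$ and summing gives (2) with distance $\Pr(h)\,d_{ij}$.

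Apply Proposition 1 and draw a policy before the first arrival. Dividing the fairness inequality at $h$ by $\Pr(h)$ gives (1), and Lemma 2 gives the welfare bound. Both statements survive averaging over the random bits of the base algorithm. ∎

This construction is polynomial in the size of the tree, which may be exponential in $T$.

## 5 Stricter Fairness and Its Limits

At $\gamma=1/4$, Theorems 1–3 keep three quarters of the welfare in expectation. Mixing with a simple baseline extends this to larger $\gamma$. The proofs for this section are in Appendix B.

**Corollary 1.** *Let $\gamma\ge1/4$. Under the other hypotheses of any of Theorems 1–3, $\gamma$-fairness can be achieved while keeping, in expectation:*

1. *a fraction $(1-\gamma)/(4\gamma)$ of the base welfare using only permutations, if $\gamma<1$;*
2. *a fraction $3/(16\gamma)$, if rejecting all agents is feasible and gives each utility zero.*

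*Online, the expectation in (1) now ranges over all random choices of the algorithm, and arrivals must not depend on those choices.*

In the linear model, En et al. assume that types with different consumption matrices are at distance at least $\underline d>0$.

**Corollary 2.** *In the model of En et al. (2026), let $\gamma\ge1/4$. Any offline or online algorithm can be made $\gamma$-fair, with capacities respected in every outcome, while keeping an expected fraction*

$$\frac{3}{4\gamma}\min\Big\{\frac14,\ \underline d\Big\}$$

*of its welfare on every fixed arrival sequence. The fair fluid optimum is at least the same fraction of the unfair fluid optimum.*

For comparison, their proof gives the fluid ratio $\frac1\gamma\min\{\underline d/4,\ 3/16,\ 1/(4\overline b)\}$ for $\gamma\ge1/2$, where $\overline b$ is the largest resource consumption.

**Theorem 4.** *Fix $\gamma>0$.*

1. *Under Assumptions 1 and 2, $\gamma$-fair lotteries cannot guarantee more than a fraction $\max\{1-2\gamma,0\}$ of the optimum in every outcome. In expectation, they cannot guarantee more than $1-\gamma/2$ for $\gamma\le1$, or $1/(2\gamma)$ for $\gamma\ge1$. This holds even if rejecting all agents is allowed.*
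2. *If the $\ell_1$ norm in Assumption 1 is replaced by the $\ell_\infty$ norm, there are instances with $n$ agents on which every $\gamma$-fair lottery obtains an $O(n^{-1/2})$ fraction of the optimum.*
3. *For every $n$ and $\varepsilon>0$, there is a two-period problem satisfying Assumptions 1 and 2 on which some online algorithm is always optimal. Yet any online algorithm that is $\gamma$-fair on every arrival sequence obtains at most a fraction $1/n+\varepsilon$ of the optimum on some sequence.*

We leave open the second-order term in the expected guarantee. We also do not know whether permutations alone keep a constant fraction of the welfare at $\gamma=1$.

## References

- Chawla, S. and Jagadeesan, M. (2022). Individual fairness in advertising auctions through inverse proportionality. *ITCS*. arXiv:2003.13966.
- Chawla, S., Rezvan, R. and Sauerberg, N. (2022). Individually-fair auctions for multi-slot sponsored search. arXiv:2204.04136.
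- Dickerson, J. P., Procaccia, A. D. and Sandholm, T. (2019). Failure-aware kidney exchange. *Management Science*, 65(4).
- Dwork, C., Hardt, M., Pitassi, T., Reingold, O. and Zemel, R. (2012). Fairness through awareness. *ITCS*.
- Dwork, C., Ilvento, C. and Jagadeesan, M. (2020). Individual fairness in pipelines. arXiv:2004.05167.
- En, C., Faenza, Y., Lodi, A. and Muñoz, G. (2026). Fair online resource allocation. arXiv:2606.18679.
- Gölz, P. and Procaccia, A. D. (2019). Migration as submodular optimization. *AAAI*. arXiv:1809.02673.
- Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Gupta, S. and Kamble, V. (2021). Individual fairness in hindsight. *JMLR*, 22. arXiv:1812.04069.
- Hartman, E., Aumann, Y., Hassidim, A. and Segal-Halevi, E. (2024). Reducing leximin fairness to utilitarian optimization. arXiv:2409.10395.
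- Høgsgaard, M. M., Karras, P., Ma, W., Rathi, N. and Schwiegelshohn, C. (2023). Optimally interpolating between ex-ante fairness and welfare. arXiv:2302.03071.
- Kim, M. P., Korolova, A., Rothblum, G. N. and Yona, G. (2020). Preference-informed fairness. *ITCS*. arXiv:1904.01793.
- Kozlov, M. K., Tarasov, S. P. and Khachiyan, L. G. (1980). The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5).
- Papadimitriou, C. H. and Roughgarden, T. (2008). Computing correlated equilibria in multi-player games. *Journal of the ACM*, 55(3).
- Petersen, F., Mukherjee, D., Sun, Y. and Yurochkin, M. (2021). Post-processing for individual fairness. *NeurIPS*. arXiv:2110.13796.

## A Proofs Omitted from Section 3

*Proof of Lemma 1.* Decompose $f$ into directed cycles and directed paths, where each path starts in $H(f)$ and ends outside $H(f)$. Along a cycle, the terms $g_j-g_i$ cancel, so the violations have a nonpositive sum.

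Along a path from $k$ to $\ell$, the violations sum to $g_\ell-g_k$ minus $1/\gamma$ times the length of the path. By the triangle inequality, this is at most $\nu_{k\ell}(g)$. Since $(k,\ell)\in E_{H(f)}$, it is nonpositive. ∎

*Proof of Lemma 2.* Write $a(o_s)=a(o_0)+m+r$ and $M=\sum_{i\in H}m_i$, so that $\|r\|_1\le2\gamma M$. Let $\theta$ be the vector equal to $1$ on $H$ and $1-2\gamma$ elsewhere. Then $\theta^\top m=2\gamma M\ge|\theta^\top r|$. Since $H\subseteq A$ and utilities are nonnegative,

$$W_A(o_s)+(1-2\gamma)W_{\bar A}(o_s)\ge\theta^\top a(o_s)\ge\theta^\top a(o_0)\ge(1-2\gamma)W(o_0).$$

Next let $\theta'$ equal $1-2\gamma$ on $H$ and $1$ elsewhere. Then $\theta'^\top m=-2\gamma M$, so

$$(1-2\gamma)W(o_s)\le\theta'^\top a(o_s)\le\theta'^\top a(o_0)\le W(o_0).$$

Finally, $W_A+\alpha W_{\bar A}$ has coefficients in $[0,1]$ and is unchanged by transposing two active coordinates. By (2), each exchange changes it by at most $2d_{ij}$. ∎

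*Proof of Lemma 3.* The polyhedron $Q_H$ contains the origin, so the projection exists. Convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1980). The multipliers $\phi$ exist by the optimality conditions, and a linear program finds them.

Let $F_k$ be the sum of $\phi$ over the pairs containing $k$. Then $g_i=a^0_i+F_i$ for $i\in H$, and $g_j=a^0_j-F_j$ for $j\in A\setminus H$. If $\phi_{ij}>0$, then $g_j-g_i=d_{ij}/\gamma$, and hence

$$a^0_j-a^0_i=F_i+F_j+d_{ij}/\gamma. \tag{6}$$

Thus $\lambda_{ij}\le\phi_{ij}/F_i$ and $\lambda_{ij}\le\phi_{ij}/F_j$, so $\lambda$ is a fractional matching between $H$ and $A\setminus H$. The bipartite matching polytope is integral. We can therefore write $\lambda$, in polynomial time, as a lottery $\mu$ over polynomially many matchings in its support.

For such a matching $s$, put $m^s=\sum_{(i,j)\in s}(a^0_j-a^0_i)(e_i-e_j)$. Its pairs are disjoint, so applying their transpositions to $a(o_0)$ gives $a(o_0)+m^s$. Transpositions preserve the $\ell_1$ norm. Repeated use of (2), followed by (6), gives

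$$\|a(o_s)-a(o_0)-m^s\|_1\le c(s)\le2\gamma\sum_{(i,j)\in s}(a^0_j-a^0_i).$$

Hence $s$ is $H$-safe. On $A$, the mean of $m^s$ is $g-a^0$, so we also have $\|a(\mu)-g\|_1\le c(\mu)$.

It remains to bound the cost. If $\phi_{ij}>0$, then $0\le d_{ij}/\gamma\le g_j$, because $g_i\ge a^0_i\ge0$. By (6),

$$\frac{d_{ij}/\gamma}{a^0_j-a^0_i}\le\frac{d_{ij}/\gamma}{F_j+d_{ij}/\gamma}\le\frac{g_j}{F_j+g_j}.$$

Using $F_jg_j\le(F_j+g_j)^2/4$ and $F_j+g_j=a^0_j$, we obtain

$$c(\mu)=\sum_{(i,j)\in E_H}2d_{ij}\lambda_{ij}\le2\gamma\sum_{j\in A\setminus H:\,F_j>0}\frac{F_jg_j}{F_j+g_j}\le\frac\gamma2W_A(o_0).$$

Set $y_k=|a_k(\mu)-g_k|$. Since $g\in Q_H$, this satisfies the first constraints of (3), and $\sum_ky_k\le c(\mu)$. The last constraint holds because $\beta=(1+\kappa)\gamma/2$. ∎

*Proof of Lemma 4.* Consider an iteration with value $Y=\sum_ky_k>0$. Let $(i,j)$ be the chosen pair, and put $\nu=\nu_{ij}(a(\mu))$. The vector equal to $\max\{\nu,0\}$ on $H$ and zero elsewhere satisfies the first constraints of (3). Reducing $\sum_ky_k$ preserves the last constraint, so optimality gives $\nu\ge Y/|A|$.

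**Safety.** Let $\Delta_s=a_j(o_s)-a_i(o_s)$. Let $\mathcal S^+$ be the set of schedules in the support of $\mu$ with $\Delta_s>d_{ij}/\gamma$. For $s\in\mathcal S^+$, appending $(i,j)$ adds $\Delta_s(e_i-e_j)$ to the utility vector, plus an error of norm at most $2d_{ij}<2\gamma\Delta_s$. Adding $\Delta_s(e_i-e_j)$ to the vector $m$ of Definition 2 shows that the longer schedule is $H$-safe.

**Progress.** We have

$$G:=\sum_{s\in\mathcal S^+}\mu_s\Delta_s\ge\sum_{s\in\mathcal S}\mu_s(\Delta_s-d_{ij}/\gamma)=\nu.$$

Obtain $\mu'$ by moving a fraction $\nu/G$ of the probability of each $s\in\mathcal S^+$ to its extension. Then $a(\mu')=a(\mu)+\nu(e_i-e_j)+r$, where

$$\|r\|_1\le c(\mu')-c(\mu)=\frac\nu G\sum_{s\in\mathcal S^+}2d_{ij}\mu_s\le2\gamma\nu.$$

With absolute values taken coordinatewise, define

$$y'=y-\min\{y_i,\nu\}e_i-\min\{y_j,\nu\}e_j+|r|\ \ge0.$$

For every $(k,\ell)\in E_H$,

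$$y'_k+y'_\ell\ge\nu_{k\ell}(a(\mu))-\nu\mathbf 1[k=i]-\nu\mathbf 1[\ell=j]+|r_k|+|r_\ell|\ge\nu_{k\ell}(a(\mu')).$$

Since $y_i+y_j\ge\nu$, the two minima sum to at least $\nu$. Hence $\sum_ky'_k\le Y-(1-2\gamma)\nu$. The cost rises by at most $2\gamma\nu=\kappa(1-2\gamma)\nu$, so the last constraint of (3) still holds. Thus $(\mu',y')$ is feasible for the enlarged pool, and the next optimal value is at most

$$\Big(1-\frac{1-2\gamma}{|A|}\Big)Y.$$

**Termination.** Apart from nonnegativity, (3) has at most $|A|^2+2$ constraints, including $\sum_s\mu_s=1$. A vertex has at most that many nonzero variables, so the pool grows by at most that many schedules per iteration.

After $q$ iterations, each schedule has at most $|A|+q$ pairs. Every coefficient of (3) therefore has encoding length polynomial in $|A|$, $L$ and $\log q$. By Cramer's rule, a positive optimal value is at least $2^{-\mathrm{poly}(|A|,L,\log q)}$. By Lemma 3 and the progress bound, the value is at most $W_A(o_0)\,e^{-(1-2\gamma)q/|A|}$. It must therefore be zero after a number of iterations polynomial in $|A|$, $L$ and $1/(1-2\gamma)$.

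At that point $y=0$, and the constraints of (3) give both claimed properties of $\mu^H$. ∎

## B Proofs Omitted from Section 5

*Proof of Corollary 1.* We toss one coin at the start. With probability $\lambda$ we use the $1/4$-fair construction, and otherwise we use a baseline. This keeps an expected fraction $3\lambda/4$ of the welfare.

For part 1, divide each batch into classes of agents at finite distance. The baseline permutes every class uniformly and independently. Fix the arrivals and the base positions. If $o$ has the baseline distribution, then so does $o^{ij}$. By (2),

$$2\,\mathbb E[a_j(o)-a_i(o)]=\mathbb E[a_j(o^{ij})-a_i(o)]+\mathbb E[a_j(o)-a_i(o^{ij})]\le2d_{ij}.$$

The baseline is thus $1$-fair. Expected utilities in the mixture differ by at most $(4\lambda+1-\lambda)d_{ij}$, and we take $\lambda=(1-\gamma)/(3\gamma)$.

For part 2, the baseline rejects everyone. Expected utilities differ by at most $4\lambda d_{ij}$, and we take $\lambda=1/(4\gamma)$. ∎

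*Proof of Corollary 2.* Redefine the distance to be infinite between types with different consumption matrices. Assumptions 1–3 then hold. Apply Theorem 1 or 2 with coefficient $1/4$. Carry out the resulting allocation of each batch with probability $\lambda=\min\{1/4,\underline d\}/\gamma$, and reject the batch otherwise. Rejection affects no other batch and only reduces consumption.

For agents with equal matrices, expected utilities differ by at most $4\lambda d_{ij}\le d_{ij}/\gamma$. For other pairs, utilities lie in $[0,1]$, so the expectations differ by at most $\lambda\le\underline d/\gamma$. Fairness therefore holds for the original distance, and the welfare fraction is at least $3\lambda/4$.

For the fluid statement, take as positions the fractional assignment vectors of an optimal fluid solution. Exchanges between agents with equal matrices preserve the fluid constraints, so the same argument applies. ∎

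*Proof of Theorem 4.* In parts 1 and 2, there are one agent of type $h$ and $M$ agents of type $\ell$, with $d(h,\ell)=\delta$. The feasible allocations are the bijections onto positions $0,1,\dots,M$. Let $x$ be the probability that the agent of type $h$ occupies position $0$.

**Part 1.** Let $\delta\le1/2$. Positions other than $0$ have utility zero, and

$$w_0(z)=1-\delta\,\mathbf 1[z_0=\ell]-\delta\,\mathbf 1[z_p=h\text{ for some }p\ne0].$$

Changing one type affects at most one indicator, so Assumption 1 holds. The welfare is $1$ when $h$ occupies position $0$. It is at most $1-2\delta$ otherwise, including when everyone is rejected.

If $\delta<\gamma$, a lottery with $x=1$ is unfair. Every fair lottery therefore has an outcome of welfare at most $1-2\delta$. Letting $\delta$ increase to $\min\{\gamma,1/2\}$ gives the first bound.

The agent of type $h$ has expected utility $x$, and some other agent has expected utility at most $1/M$. Fairness forces $x\le\delta/\gamma+1/M$, so the expected welfare is at most

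$$1-2\delta+2\delta\,(\delta/\gamma+1/M).$$

Take $\delta=\min\{\gamma,1\}/2$ and let $M\to\infty$.

**Part 2.** Let $\delta=M^{-1/2}$, $w_0(z)=1$, and $w_p(z)=\delta\,\mathbf 1[z_0=h]$ for $p\ne0$. Changing one type changes each utility by at most $\delta$. The optimum is $1+\sqrt M$.

The agent of type $h$ again has expected utility $x$, and some other agent has at most $\delta+1/M$. Fairness forces $x\le\delta/\gamma+\delta+1/M$. The expected welfare is therefore $1+M\delta x\le3+1/\gamma$.

**Part 3.** There are $n$ facilities of capacity one. The first batch has $n$ agents, whose types are at pairwise distance $\delta$. Agent $i$ has value $\delta$ for facility $i$ and zero for the others.

The second batch is a single agent with utility zero who needs no facility. Its type is indexed by $k\in\{0,\dots,n\}$. If $k\ge1$, its arrival adds $1$ to the utility of the occupant of facility $k$. These types are at pairwise distance $2$, and at infinite distance from the types of the first batch. Assumptions 1 and 2 hold, and giving facility $i$ to agent $i$ is optimal for every $k$.

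Let $x_{ik}$ be the probability that a fair algorithm gives facility $k$ to agent $i$. This cannot depend on the second batch. For each $i$, choose $j$ with $x_{ji}\le1/n$. Fairness on the sequence $k=i$ gives

$$(1+\delta)x_{ii}-x_{ji}-\delta x_{jj}\le\delta/\gamma,$$

so $x_{ii}\le1/n+\delta(1+1/\gamma)$. On the sequence $k=0$, the algorithm has expected welfare $\delta\sum_ix_{ii}$, while the optimum is $\delta n$. Taking $\delta$ small enough completes the proof. ∎
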